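# Coupled separable kernels whose power-function does not reduce to scalar power-functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Wittwar, Santin and Haasdonk showed that the squared power-function of an uncoupled separable kernel is a weighted sum of squared scalar power-functions. We determine how far this reduction extends when arbitrary scalar kernels and two-sided estimates are admitted.

For positive semi-definite $m\times m$ matrices $Q_1,\dots,Q_p$ with positive definite sum there are two cases. If their ranges are spanned by subsets of one basis, then $m$ scalar kernels describe the power-function of $\sum k_iQ_i$ up to a constant, for all positive definite $k_i$. Otherwise there are continuous, translation invariant, strictly positive definite $k_i$ for which the reduction fails. On the subsets of $n$ suitable centers, every sum of squared scalar power-functions is then off by a factor $c(3/2)^{n/4}$. Moreover, every monotone homogeneous formula that is accurate up to a factor independent of the position of the centers needs $cn/\log n$ scalar kernels.

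The trivial upper bounds are $2^n$ and $n+1$, and the base $2$ cannot be lowered uniformly in $m$. For $Q_i$ of rank one we find the smallest block size to which a reduction is always possible. Finally, we prove both lower bounds for an explicit $2\times2$ kernel of order three.

## 1 Introduction

The error of kernel interpolation is governed by the power-function, which is well understood for scalar-valued kernels [3]. For vector-valued data one often uses separable kernels $k=\sum_{i=1}^pk_iQ_i$, with positive definite (p.d.) scalar kernels $k_i$ and matrices $Q_i\succeq0$, see [2]. Wittwar, Santin and Haasdonk [1] call such a decomposition *uncoupled* if $\operatorname{rank}\sum Q_i=\sum\operatorname{rank}Q_i$. In this case they prove, for all sets of centers $X$, points $x$ and directions $\alpha$,
$$
\mathcal P^\alpha_{k,X}(x)^2=\sum_{i=1}^p\mathcal P_{k_i,X}(x)^2\,\alpha^TQ_i\alpha. \tag{1}
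$$

They also show that in general no multiple of the right-hand side bounds the left-hand side. However, the kernel in their example is itself scalar-valued. It therefore remains possible that a version of (1) holds for coupled kernels with other scalar kernels, with more of them, or with a formula other than a sum. Recent results on coupled kernels, e.g. [4, 5], give upper bounds or identify the native space under smoothness assumptions on the $k_i$. We know of no lower bound that applies to all choices of scalar kernels.

We prove such bounds and characterize the matrices $Q_i$ for which they occur. The starting point is an inequality between the power-functions of six pairs of centers, which holds for every scalar kernel. Some of our combinatorial tools come from secret sharing, and we credit them where they are used.

Section 2 defines what counts as a reduction. Section 3 derives inequalities for power-functions and turns them into lower bounds. Section 4 contains the main results on separable kernels, and Section 5 treats an explicit example. We close with open questions.

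## 2 Power-functions as functions of the set of centers

Let $k:\Omega\times\Omega\to\mathbb R^{m\times m}$ be p.d. with reproducing kernel Hilbert space $\mathcal H_k$. For finite $X\subset\Omega$, the functions vanishing on $X$ form a subspace with kernel $k_X(x,y)=k(x,y)-k(x,X)k(X,X)^+k(X,y)$. By [1, Section 2],
$$
\mathcal P^\alpha_{k,X}(x)^2=\alpha^Tk_X(x,x)\alpha=\sup\{(\alpha^Tf(x))^2:\ \|f\|\le1,\ f|_X=0\}. \tag{2}
$$

If $k=\sum k_iQ_i$, we write $V_i$ for the range of $Q_i$, with norm $(v^TQ_i^+v)^{1/2}$. Then $\mathcal H_k=\sum_i\mathcal H_{k_i}\otimes V_i$, and $\|f\|^2$ is the minimum of $\sum\|f_i\|^2$ over all decompositions $f=\sum f_i$, see [6] and [1, Section 3.1 and Appendix].

**Definition 2.1 (Profile).** A function $\pi$ on the subsets of a finite set $Y$ is a *$b$-profile* if there are a real Hilbert space $H$ and bounded linear maps $\lambda:H\to\mathbb R$ and $L_y:H\to\mathbb R^b$, $y\in Y$, with
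$$
\pi(X)=\sup\{\lambda(f)^2:\ \|f\|\le1,\ L_yf=0\text{ for all }y\in X\}.
$$
We say that $f$ *vanishes on $X$* if $L_yf=0$ for all $y\in X$.

For disjoint finite $Y,Z\subset\Omega$, the function $X\mapsto\mathcal P^\alpha_{k,Z\cup X}(x)^2$ is an $m$-profile on $Y$. We call it a *profile of $k$ of size $|Y|+|Z|$*. Profiles that differ by a relabelling of $Y$ are identified.

Every term on the right of (1) is a $1$-profile. In complexity theory the data $(\lambda,L_y)$ are known as a monotone span program [7], and $\pi$ as its error [8].

We use two other descriptions of a profile. First, with $1/0=\min\emptyset=\infty$,
$$
1/\pi(X)=\min\{\|f\|^2:\ \lambda(f)=1,\ f\text{ vanishes on }X\}. \tag{3}
$$
Second, let $G$ be the Gramian of the Riesz representers of $\lambda$ and of the components of all $L_y$. Then
$$
\pi(X)=\min\{c^TGc:\ c_\lambda=1,\ c_y=0\text{ for }y\notin X\}. \tag{4}
$$
Thus we may assume $\dim H\le b|Y|+1$, and $\pi$ is non-increasing in $X$ and non-decreasing in $G$. For $G'\succeq0$, the profile of $G+\delta G'$ tends to $\pi$ as $\delta\downarrow0$.

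**Lemma 2.2 (Operations on profiles).**

i) If $\pi$ is a $b$-profile on $Y$, then so are its non-negative multiples. For $Z\subset Y$, the function $X\mapsto\pi(Z\cup X)$ is a $b$-profile on every subset of $Y\setminus Z$.

ii) Let $\pi_l$ be a $b_l$-profile on $Y_l$ for $l=1,2$, and put $\pi_l(X):=\pi_l(X\cap Y_l)$. Then the sum $\pi_1+\pi_2$ and the *parallel sum* $(\pi_1^{-1}+\pi_2^{-1})^{-1}$ are $(b_1+b_2)$-profiles on $Y_1\cup Y_2$. If $Y_1\cap Y_2=\emptyset$, they are $\max(b_1,b_2)$-profiles.

*Proof.* For i), scale $\lambda$ or pass to the subspace of elements vanishing on $Z$. For the sum, use $H_1\oplus H_2$ with $\lambda_1+\lambda_2$. For the parallel sum, use the subspace $\{\lambda_1(f_1)=\lambda_2(f_2)\}$ with $\lambda_1$ and apply (3). In both cases $L_y$ collects the maps attached to $y$. ∎

**Definition 2.3 (Reduction to block size $b$).** Let $k$ be p.d. and $n\in\mathbb N$.

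- The *distortion* $D_b(k,n)$ is the infimum of all $C\ge1$ such that every profile $\pi$ of $k$ of size at most $n$ satisfies $\pi\le S\le C\pi$ for some finite sum $S$ of $b$-profiles.
- The *reduction number* $R_b(k,n)$ is the least $r\ge1$ for which there is $C<\infty$ such that every such $\pi$ satisfies
$$\pi\le F(\sigma_1,\dots,\sigma_r)\le C\pi.$$
Here the $\sigma_j$ are $b$-profiles, and $F:[0,\infty)^r\to[0,\infty)$ is non-decreasing in each variable and positively homogeneous of degree one.

The objects $S$, $F$ and $\sigma_j$ may depend on $Y,Z,x,\alpha$, and only the subset $X$ varies. The number of terms in $S$ is unrestricted. The constant in the definition of $R_b$ may depend on $n$, and $F$ may be any composition of sums, maxima, minima and geometric or harmonic means. For uncoupled kernels, (1) gives $D_1(k,n)=1$ and $R_1(k,n)\le p$.

**Lemma 2.4 (Trivial bounds).** Every p.d. kernel satisfies $D_b(k,n)\le2^n$ and $R_b(k,n)\le n+1$.

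*Proof.* For $A\subset Y$, let $\chi_A(X)=1$ if $X\subset A$ and $\chi_A(X)=0$ otherwise. This is a $1$-profile with $H=\mathbb R$. By monotonicity $\pi=\max_A\pi(A)\chi_A$, and replacing the maximum by a sum gives the first bound. The second follows because $\chi_A$ is the minimum of $\chi_Y$ and the $\chi_{Y\setminus\{y\}}$ with $y\notin A$. ∎

## 3 Inequalities for power-functions

We ask whether a profile can be large on some prescribed sets and small on others.

**Definition 3.1 (Test).** A *test* on a finite set $E$ is a pair $(\mathcal A,\mathcal B)$ of non-empty families of subsets such that no $B\in\mathcal B$ is contained in any $A\in\mathcal A$.

- It is *$b$-solvable* if for every $\varepsilon>0$ some $b$-profile satisfies $\max_{\mathcal B}\pi<\varepsilon\min_{\mathcal A}\pi$.
- It is *$(b,\rho)$-hard*, where $0<\rho<1$, if there is $M\ge1$ such that, for every $b$-profile $\sigma$, at most $\rho|\mathcal A|$ sets $A\in\mathcal A$ satisfy $\sigma(A)>M\max_{\mathcal B}\sigma$.

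A test is not $b$-solvable if and only if, for some $M$, all $b$-profiles satisfy
$$
\min_{\mathcal A}\sigma\le M\max_{\mathcal B}\sigma. \tag{5}
$$
This is the same as being $(b,\rho)$-hard for some $\rho<1$.

The next lemma is a quantitative form of a classical fact. The family $\{12,23,34\}$ is not the port of a matroid [9] and has no ideal secret sharing scheme [10].

**Lemma 3.2 (Four-point inequality).** Every $1$-profile on $\{1,2,3,4\}$ satisfies
$$
\min\{\sigma(13),\sigma(14),\sigma(24)\}\le36\max\{\sigma(12),\sigma(23),\sigma(34)\}.
$$
Hence the *four-point test* $(\{13,14,24\},\{12,23,34\})$ is $(1,2/3)$-hard.

*Proof.* Otherwise we can scale $\sigma$ so that the minimum is $1$ and the maximum is below $1/36$. By (3) there are $f_{13},f_{14},f_{24}$ of norm at most one, with $\lambda=1$, which vanish on the indicated sets.

We have $L_2f_{13}\ne0$ and $L_3f_{24}\ne0$, since otherwise $\sigma(23)\ge1$. Put $\beta=L_2f_{14}/L_2f_{13}$ and $\gamma=L_3f_{14}/L_3f_{24}$. The elements
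$$
\beta f_{13}-f_{14},\qquad\gamma f_{24}-f_{14},\qquad\beta f_{13}+\gamma f_{24}-f_{14}
$$
vanish on $12$, $34$ and $23$, respectively. Therefore
$$
6|\beta-1|\le|\beta|+1,\qquad6|\gamma-1|\le|\gamma|+1,\qquad6|\beta+\gamma-1|\le|\beta|+|\gamma|+1.
$$
The first two inequalities give $\beta,\gamma\ge5/7$. The third then gives $\beta+\gamma\le7/5<10/7$, a contradiction. ∎

For larger blocks we count, as is done for exact span programs in [11]. We use Warren's theorem [12, Theorem 3]: if $q\ge\ell$, then $q$ real polynomials of degree at most $d$ in $\ell$ variables attain at most $(4edq/\ell)^\ell$ sign vectors in $\{\pm1\}^q$.

**Lemma 3.3 (Random tests).** For fixed $b$ and all large even $N$, there is a $(b,\rho)$-hard test on $N$ points with $\rho=O(N^42^{-N})$.

*Proof.* We count the *level sets* $\{X:\sigma(X)>\theta\}$, where $\sigma$ is a $b$-profile and $\theta\ge0$. Without changing the level set, we can increase $\theta$ slightly, replace $G$ by $G+\delta I$ and rescale. We may thus assume that $G\succ0$, that $\theta=1$, and that $\sigma$ omits the value $1$.

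By the Schur complement formula, $\sigma(X)-1$ then has the sign of $\det G_{\{\lambda\}\cup X}-\det G_X$. These are $2^N$ polynomials of degree at most $bN+1$ in $\ell=(bN+1)(bN+2)/2$ variables. For large $N$, Warren's theorem leaves at most $2^{s-2}$ level sets, where $s=(N+4)\ell+2=O(N^3)$.

Assign each set of size $N/2$ to $\mathcal A$ or $\mathcal B$ by an independent fair coin. With probability at least $3/4$, every level set containing more than $s$ sets of this size meets $\mathcal B$. With probability at least $1/2$, we have $|\mathcal A|\ge\frac12\binom N{N/2}$. Fix an outcome with both properties.

The first property, applied to a constant profile, shows $\mathcal B\neq\emptyset$. For any $\sigma$, the level set with $\theta=\max_{\mathcal B}\sigma$ misses $\mathcal B$, so it contains at most $s$ members of $\mathcal A$. We can therefore take $M=1$ and $\rho=2s/\binom N{N/2}$. ∎

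Adding one condition at a time, as in the usual proofs of hierarchy theorems, separates consecutive block sizes.

**Lemma 3.4 (Consecutive block sizes).** For every $b$ there is a test, on some number $N$ of points, with the following properties. It is not $b$-solvable, but for every $\varepsilon>0$ there is a $(b+1)$-profile $\pi_0\le N$ with $\pi_0\ge1/2$ on $\mathcal A$ and $\pi_0\le\varepsilon$ on $\mathcal B$.

*Proof.* By Lemma 3.3 some test $(\mathcal A,\mathcal B)$ is not $b$-solvable. Take $\mathcal B$ minimal with this property and fix $B\in\mathcal B$.

The function $\sigma(X)=|B\setminus X|$ is a $1$-profile, with $H=\mathbb R^B$ and $\lambda$ the sum of the coordinates. It satisfies $\sigma\le N$, $\sigma\ge1$ on $\mathcal A$ and $\sigma(B)=0$. In particular $\mathcal B\ne\{B\}$.

By minimality, some $b$-profile is at least $1$ on $\mathcal A$ and at most $\varepsilon$ on $\mathcal B\setminus\{B\}$. Its parallel sum with $\sigma$ is the required $\pi_0$. ∎

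### 3.1 From tests to lower bounds

A test $(\mathcal A,\mathcal B)$ on $E$ gives two tests $(\mathcal A',\mathcal B')$ on $t$ disjoint copies of $E$.

- In the *parallel power*, a member of $\mathcal A'$ consists of one member of $\mathcal A$ in each copy. A member of $\mathcal B'$ is a member of $\mathcal B$ in a single copy.
- In the *series power*, a member of $\mathcal A'$ consists of a member of $\mathcal A$ in one copy together with all other copies in full. A member of $\mathcal B'$ consists of one member of $\mathcal B$ in each copy.

Both operations preserve $b$-solvability. Indeed, by Lemma 2.2 we can take the parallel sum, respectively the sum, of $t$ copies of a profile.

Let $\Pi(k,n)$ denote the set of pointwise limits of profiles of $k$ of size at most $n$. It is closed under positive multiples, since $\alpha$ can be scaled.

**Lemma 3.5 (Lower bound for the distortion).** Let $(\mathcal A',\mathcal B')$ be the $t$-th parallel power of a $(b,\rho)$-hard test with constant $M$. Every $\pi\in\Pi(k,n)$ on its ground set satisfies
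$$
\min_{\mathcal A'}\pi\le D_b(k,n)\Big(\rho^t\pi(\emptyset)+M\sum_{B\in\mathcal B'}\pi(B)\Big). \tag{6}
$$

*Proof.* Let $\sigma$ be a $b$-profile and put $\theta=M\sum_{B\in\mathcal B'}\sigma(B)$. Choose $A=A_1\cup\dots\cup A_t\in\mathcal A'$ uniformly at random. If $\sigma(A)>\theta$, then $\sigma(A_s)>\theta$ for every $s$. These $t$ events are independent, and each has probability at most $\rho$. Hence
$$
\mathbb E\,\sigma(A)\le\rho^t\sigma(\emptyset)+M\sum_{B\in\mathcal B'}\sigma(B).
$$
This inequality is linear in $\sigma$, so it holds for every sum $S$ of $b$-profiles. Inserting $\pi\le S\le C\pi$ gives (6) for profiles of $k$, and (6) passes to limits. ∎

**Lemma 3.6 (Lower bound for the reduction number).** Suppose that $(\mathcal A,\mathcal B)$ is not $b$-solvable and that $r(1-1/|\mathcal B|)^t<1$. Let $(\mathcal A',\mathcal B')$ be the $(r+1)$-th parallel power of its $t$-th series power. If for every $\varepsilon>0$ some $\pi\in\Pi(k,n)$ satisfies $\max_{\mathcal B'}\pi<\varepsilon\min_{\mathcal A'}\pi$, then $R_b(k,n)>r$.

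*Proof.* Let $\sigma_1,\dots,\sigma_r$ be $b$-profiles and let $M$ be as in (5). We construct $A\in\mathcal A'$ and $B\in\mathcal B'$ with
$$
\sigma_j(A)\le M\sigma_j(B)\qquad\text{for all }j. \tag{7}
$$

Denote the $r+1$ copies of the series power by $(\mathcal A_g,\mathcal B_g)$, and put $\theta_j(g)=\min_{\mathcal A_g}\sigma_j$. For $j=1,\dots,r$ in turn, let $g_j$ minimize $\theta_j$ among the indices not yet chosen, and let $A_j\in\mathcal A_{g_j}$ attain $\theta_j(g_j)$. One index $g_0$ remains. Take any $A_0\in\mathcal A_{g_0}$ and put $A=A_0\cup\dots\cup A_r$. Then
$$
\sigma_j(A)\le\theta_j(g_j)\le\theta_j(g_0)\qquad\text{for all }j.
$$

The ground set belonging to $g_0$ consists of copies $E_1,\dots,E_t$ of $E$. Put $Z_s=\bigcup_{s'\ne s}E_{s'}$ and apply (5) to the profile $X\mapsto\sigma_j(Z_s\cup X)$ on $E_s$. This gives a member $B_{js}$ of $\mathcal B$ in $E_s$ with $M\sigma_j(Z_s\cup B_{js})\ge\theta_j(g_0)$.

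Now choose $B\in\mathcal B_{g_0}$ uniformly at random. With probability at least $1-r(1-1/|\mathcal B|)^t>0$, every $j$ has an $s$ with $B\cap E_s=B_{js}$. For such $B$, monotonicity gives $M\sigma_j(B)\ge\theta_j(g_0)$, which proves (7).

If $\pi\le F(\sigma_1,\dots,\sigma_r)\le C\pi$, then (7) yields $\pi(A)\le CM\pi(B)$. Thus $R_b(k,n)\le r$ would imply $\min_{\mathcal A'}\pi\le CM\max_{\mathcal B'}\pi$ on $\Pi(k,n)$, contrary to the assumption. ∎

For a fixed test we can take $t=O(\log(r+1))$, so that $(\mathcal A',\mathcal B')$ has $O(r\log(r+1))$ points. If the hypothesis holds for every $r$ with $n$ of this order, then $R_b(k,n)\ge cn/\log n$ for all $n\ge2$.

## 4 Separable matrix-valued kernels

Throughout this section $Q_1,\dots,Q_p\succeq0$ and $\sum Q_i\succ0$. We write $\mathbf 1=e_1+\dots+e_m$, and $g\otimes g$ denotes the kernel $g(x)g(y)$.

Our constructions take place on finite sets. The following theorem, proved in the appendix, transfers all of them to one fixed choice of scalar kernels.

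**Theorem 4.1 (Universal scalar kernels).** For every $p$ there are continuous, translation invariant, strictly positive definite (s.p.d.) kernels $k_1^*,\dots,k_p^*$ on $[0,1]$ with the following property. For all $Q_i$ as above and all p.d. scalar kernels $\kappa_i$ on a finite set, every profile of $\sum\kappa_iQ_i$ of size $n$ belongs to $\Pi(k^*,n+1)$, where
$$k^*:=\sum_{i=1}^pk_i^*Q_i.$$

### 4.1 Profiles of coupled kernels

The first construction adapts the additive secret sharing scheme of [10]. Its only coupling is a constant shared by all components.

**Lemma 4.2 (Coupling by a constant).** Let $(\mathcal A,\mathcal B)$ be a test on $N$ points, and let $\mathcal B=\mathcal B^1\cup\dots\cup\mathcal B^m$, where each $\mathcal B^i$ is a possibly empty family of pairwise disjoint sets. Let $(\mathcal A',\mathcal B')$ be the $t$-th parallel power. Then some kernel $\sum_{i=1}^m\kappa_ie_ie_i^T+\mathbf 1\mathbf 1^T$ on a finite set, with p.d. $\kappa_i$, has a profile of size $Nt$ with
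$$
\pi(\emptyset)=1,\qquad\pi\ge(1+mN^2)^{-1}\text{ on }\mathcal A',\qquad\pi=0\text{ on }\mathcal B'.
$$

*Proof.* Add a point $x$ to the ground set $Y$. Let $\mathcal H_{\kappa_i}$ consist of the functions $g$ with $g(x)=0$ that sum to zero over every copy of every $B\in\mathcal B^i$. Equip it with the norm $\|g\|^2=|Y|^{-1}\sum_yg(y)^2$.

The space of the matrix-valued kernel consists of the functions $f=(g_1+\eta,\dots,g_m+\eta)^T$ with $\eta\in\mathbb R$, and $\|f\|^2=\eta^2+\sum\|g_i\|^2$. For $\alpha=e_1$ we have $\alpha^Tf(x)=\eta$, so $\pi(\emptyset)=1$. If $f$ vanishes on a copy of some $B\in\mathcal B^i$, then summing its $i$-th component over this copy gives $\eta=0$.

Given $A\in\mathcal A'$, take $\eta=1$ and $g_i=-1$ on $A$. In each copy $B$ of a member of $\mathcal B^i$, choose a point outside $A$ and give $g_i$ the value $|A\cap B|$ there. Put $g_i=0$ elsewhere. Then $f$ vanishes on $A$ and $\|g_i\|\le N$. ∎

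We call non-zero vectors $v_1,\dots,v_q$ *connected* if their span is not the direct sum of two non-zero subspaces whose union contains all $v_i$. An example is $e_1,\dots,e_m,\mathbf 1$.

**Lemma 4.3 (Connected vectors realize all profiles).** Let $v_1,\dots,v_q$ be connected, with span $U$ of dimension at least $b$. Every $b$-profile on $n$ points is a profile of size at most $n+q(bn+1)$ of a kernel $\sum\kappa_iv_iv_i^T$ on a finite set. Here the $\kappa_i$ are p.d. and $\dim\mathcal H_{\kappa_i}\le bn+1$.

*Proof.* Let the profile $\pi$ be given by $H,\lambda,L_y$, where $H$ has an orthonormal basis $(u_\mu)$ with at most $bn+1$ elements. Regard the $L_y$ as maps into $U$, and fix a unit vector $\alpha\in U$. On $Y\cup\{x\}$ choose scalar functions $g_{i\mu}$ with
$$
\sum_ig_{i\mu}(y)v_i=L_yu_\mu,\qquad\sum_ig_{i\mu}(x)v_i=\lambda(u_\mu)\alpha.
$$
Let $(c^l)$ be a basis of $\{c\in\mathbb R^q:\sum c_iv_i=0\}$. Add a set $Z$ of new points $z_{\mu l}$, put $g_{i\mu}(z_{\mu'l})=\delta_{\mu\mu'}c_i^l$, and define $\kappa_i=\sum_\mu g_{i\mu}\otimes g_{i\mu}$.

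The unit ball of the resulting space consists of the functions $f=\sum\xi_{i\mu}g_{i\mu}v_i$ with $\sum\xi_{i\mu}^2\le1$. We have $f(z_{\mu l})=\sum_ic_i^l\xi_{i\mu}v_i$. Thus $f$ vanishes on $Z$ exactly when, for each $\mu$, the assignment $v_i\mapsto\xi_{i\mu}v_i$ extends to a linear map of $U$.

The eigenspaces of such a map decompose $U$, and their union contains all $v_i$. By connectedness, the condition therefore says that $\xi_{i\mu}=\xi_\mu$ is independent of $i$. With $u=\sum\xi_\mu u_\mu$ we obtain $f(y)=L_yu$, $\alpha^Tf(x)=\lambda(u)$ and $\sum\xi_{i\mu}^2=q\|u\|^2$. Hence the profile in direction $\sqrt q\,\alpha$ equals $\pi$. ∎

**Definition 4.4 (Adapted basis).** A basis of $\mathbb R^m$ is *adapted* to $Q_1,\dots,Q_p$ if every range $V_i$ is spanned by a subset of it.

An adapted basis exists for uncoupled decompositions and whenever $p\le2$. None exists for the $2\times2$ matrices $e_1e_1^T,e_2e_2^T,\mathbf 1\mathbf 1^T$, and we now show that every family without one can imitate these three. The first step of the proof is a form of Jónsson's distributivity criterion [13].

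**Lemma 4.5 (Reduction to three lines).** Suppose that no adapted basis exists. Let $\pi$ be a profile of size $n$ of a $2\times2$ kernel
$$\kappa=\kappa_1e_1e_1^T+\kappa_2e_2e_2^T+\kappa_3\mathbf 1\mathbf 1^T$$
on a finite set, with p.d. $\kappa_l$. Then some kernel $k=\sum k_iQ_i$ on a finite set, with p.d. $k_i$, has a profile $\pi'$ of size at most $n+p\dim\mathcal H_{\kappa_3}$ with $\pi/C\le\pi'\le C\pi$. The constant $C$ depends only on the $Q_i$.

*Proof.* For $J\subset\{1,\dots,p\}$ let $V_J=\bigcap_{j\in J}V_j$, with $V_\emptyset=\mathbb R^m$. Choose a complement $C_J$ of $\sum_{i\notin J}(V_J\cap V_i)$ in $V_J$. Downward induction gives $V_J=\sum_{J'\supseteq J}C_{J'}$. If the sum of all $C_J$ were direct, their bases would form an adapted basis. So there is a non-trivial relation $\sum c_J=0$ with $c_J\in C_J$.

Take $J$ minimal with $c_J\ne0$ and put $W=V_J$. Every other non-zero $c_{J'}$ lies in some $V_i$ with $i\notin J$. Hence, for $I$ the complement of $J$,
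$$
W\cap\sum_{i\in I}V_i\ne\sum_{i\in I}(W\cap V_i).
$$
This forces $J\neq\emptyset$. Shrink $I$ to a minimal set with this property. It has at least two elements, so we can split it into non-empty parts $I_1,I_2$. By minimality, the spaces $U_l=\sum_{i\in I_l}V_i$ satisfy
$$
W\cap(U_1+U_2)\ne(W\cap U_1)+(W\cap U_2).
$$

Choose $w=w_1+w_2\in W$, with $w_l\in U_l$, outside the right-hand side. Choose a linear form on $W$ that vanishes on the right-hand side and equals $1$ at $w$. It has extensions $\ell_1,\ell_2$ to $\mathbb R^m$ with $\ell_1|_{U_2}=0$ and $\ell_2|_{U_1}=0$.

The map $\Psi=(\ell_1,\ell_2)^T$ sends $U_1,U_2,W$ into the lines spanned by $e_1,e_2,\mathbf 1$. The map $\Theta=(w_1\ w_2)$ sends these lines back into $U_1,U_2,W$, and $\Psi\Theta=I$.

Let $(h_\mu)$ be an orthonormal basis of $\mathcal H_{\kappa_3}$. Fix $j_0\in J$ and add new points $z_{\mu j}$ for $j\in J\setminus\{j_0\}$. For $j\in J$, extend $h_\mu$ to a function $g_{\mu j}$ by
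$$g_{\mu j}(z_{\mu'j'})=\delta_{\mu\mu'}(\delta_{jj'}-\delta_{jj_0}),$$
and put $k_j=\sum_\mu g_{\mu j}\otimes g_{\mu j}$. For $i\in I_l$ let $k_i$ be $\kappa_l$ extended by zero. All other $k_i$ are zero.

An element of $\mathcal H_k$ has the form $f_1+f_2+\sum g_{\mu j}\eta_{\mu j}$, with $f_l\in\mathcal H_{\kappa_l}\otimes U_l$ and $\eta_{\mu j}\in V_j$. It vanishes at the new points exactly when $\eta_{\mu j}$ is independent of $j$, in which case $\eta_{\mu j}\in W$. On the old points, these elements therefore form the space
$$
\mathcal H_{\kappa_1}\otimes U_1+\mathcal H_{\kappa_2}\otimes U_2+\mathcal H_{\kappa_3}\otimes W.
$$
Their norm is equivalent to the norm of this sum, with constants depending only on the $Q_i$.

Applied pointwise, $\Psi$ maps this space boundedly into $\mathcal H_\kappa$, and $\Theta$ maps $\mathcal H_\kappa$ boundedly back. Both preserve zeros. Add the new points to $Z$ and replace the direction $\alpha$ by $\Psi^T\alpha$. Then $\Psi$ gives $\pi'\le C\pi$, and $\Theta$ gives $\pi\le C\pi'$. ∎

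### 4.2 Limits of the reduction

**Theorem 4.6 (Dichotomy).** There are constants $c,C>0$, depending only on the $Q_i$, such that the following holds.

i) If $u_1,\dots,u_m$ is an adapted basis, then for all p.d. $k_i$ the kernel $k=\sum k_iQ_i$ satisfies, for all $X,x,\alpha$,
$$
c\,\mathcal P^\alpha_{k,X}(x)^2\le\sum_{l=1}^m\mathcal P_{\kappa_l,X}(x)^2(\alpha^Tu_l)^2\le C\,\mathcal P^\alpha_{k,X}(x)^2,\qquad\kappa_l:=\sum_{i:\,u_l\in V_i}k_i.
$$
In particular $D_1(k,n)\le C/c$ and $R_1(k,n)\le m$.

ii) If no adapted basis exists, then the kernel $k^*$ of Theorem 4.1 satisfies, for all $n\ge2$,
$$
D_1(k^*,n)\ge c\,(3/2)^{n/4},\qquad R_1(k^*,n)\ge c\,\frac n{\log n}.
$$

*Proof.* i) The matrix $Q_i'=\sum_{u_l\in V_i}u_lu_l^T$ has the same range as $Q_i$, so $cQ_i\preceq Q_i'\preceq CQ_i$. The kernel $\sum k_iQ_i'=\sum\kappa_lu_lu_l^T$ is uncoupled, and its Gramians lie between $c$ and $C$ times those of $k$. The claim follows from (4) and (1).

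ii) Apply Lemma 4.2 to the four-point test, with $\mathcal B^1=\{12,34\}$ and $\mathcal B^2=\{23\}$. Here $\dim\mathcal H_{\kappa_3}=1$. By Lemma 4.5 and Theorem 4.1, the set $\Pi(k^*,4t+p+1)$ contains a function comparable to the resulting profile. Now (6) gives $D_1(k^*,4t+p+1)\ge c(3/2)^t$. The first bound follows, since $D_1$ is non-decreasing in $n$.

By Lemma 4.2 with $t=1$, the four-point test is $2$-solvable. Hence so is the test built from it in Lemma 3.6. Lemmas 4.3 and 4.5 and Theorem 4.1 place functions comparable to the solving profiles in $\Pi(k^*,n)$, with $n=O(r\log(r+1))$. Lemma 3.6 gives the second bound. ∎

If the $Q_i$ have rank one and are pairwise non-proportional, an adapted basis exists exactly when the decomposition is uncoupled. For such matrices the condition of [1] is thus necessary for any reduction, in the sense of Definition 2.3, that is bounded in $n$ for all scalar kernels. In the rank-one case we can also determine the optimal block size.

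**Theorem 4.7 (Optimal block size).** Let $Q_i=v_iv_i^T$, with non-zero $v_i$ spanning $\mathbb R^m$. Let $b$ be the least number such that $\mathbb R^m$ is a direct sum of subspaces of dimension at most $b$ whose union contains all $v_i$.

i) For all p.d. $k_i$, the kernel $k=\sum k_iQ_i$ satisfies $D_b(k,n)=1$ and $R_b(k,n)\le m$.

ii) If $b\ge2$, there are $c>0$ and $\gamma>1$ such that, for all $n\ge2$,
$$
D_{b-1}(k^*,n)\ge c\gamma^n,\qquad R_{b-1}(k^*,n)\ge c\,\frac n{\log n}.
$$

*Proof.* i) The space $\mathcal H_k$ is the orthogonal sum of spaces of functions with values in the individual summands. A function vanishes at a point exactly when all its parts do. Every profile of $k$ is therefore a sum of at most $m$ profiles of block size $b$.

ii) Among all direct sum decompositions whose summands contain the $v_i$, take one with the largest number of non-zero summands. Each summand is spanned by the $v_i$ it contains, and these are connected. One summand has dimension at least $b$. By Lemma 4.3 and Theorem 4.1, every $b$-profile on $n'$ points thus lies in $\Pi(k^*,n)$ with $n=O(n')$.

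Take the test of Lemma 3.4 for block size $b-1$. It is $b$-solvable and $(b-1,\rho)$-hard for some $\rho<1$. Lemma 3.6 gives the bound for $R_{b-1}$.

The parallel sum $\pi$ of $t$ copies of $\pi_0$ satisfies $\pi(\emptyset)\le N/t$, $\pi\ge1/(2t)$ on $\mathcal A'$ and $\pi\le\varepsilon$ on $\mathcal B'$. Letting $\varepsilon\to0$ in (6) gives $D_{b-1}(k^*,n)\ge\rho^{-t}/(2N)$ with $n=O(t)$. ∎

Finally, the exponential rate in Lemma 2.4 is optimal, even for decompositions that violate the rank condition of [1] by only one.

**Theorem 4.8 (The base two is sharp).** Let $b\ge1$ and $1<\gamma<2$. For every sufficiently large $m$ there is $c>0$ such that
$$k^*=\sum_{i=1}^mk_i^*e_ie_i^T+k^*_{m+1}\mathbf 1\mathbf 1^T$$
satisfies $c\gamma^n\le D_b(k^*,n)\le2^n$ for all $n$.

*Proof.* By Lemma 3.3 there is a $(b,\rho)$-hard test on some number $N$ of points with $\rho\le\gamma^{-N}$. For $m\ge2^N$, Lemma 4.2 applies with at most one set in each $\mathcal B^i$. Theorem 4.1 and (6) give $D_b(k^*,Nt+1)\ge\gamma^{Nt}/(1+mN^2)$ for all $t$. The upper bound is Lemma 2.4. ∎

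## 5 An explicit example

The kernels $k_i^*$ are constructed for the purpose, but the lower bounds also occur for standard ingredients. On $[0,1]^3$ consider
$$
k=\begin{pmatrix}k_1+k_3&k_3\\k_3&k_2+k_3\end{pmatrix},\qquad k_i(x,y)=e^{-|x_i-y_i|}\,e^{-\|x-y\|^2}.
$$
This kernel is translation invariant and separable of order three. The $k_i$ are s.p.d., and hence so is $k$ [1, Section 3].

**Theorem 5.1 (An explicit kernel of order three).** There is $c>0$ such that, for all $g\ge1$ and $n\ge2$,
$$
D_1(k,4g+2)\ge\tfrac1{12}(3/2)^g,\qquad R_1(k,n)\ge c\,\frac n{\log n}.
$$

*Proof.* Let $(\mathcal A',\mathcal B')$ be the $g$-th parallel power of the $t$-th series power of the four-point test. Put $K=g(2t-1)$, and let $h>0$ satisfy $h+(K+1)Kh\le1$. Constants in $O(\cdot)$ may depend on $g$ and $t$, but not on $h$.

*The centers.* We form $g$ chains of $t$ links each, all leading from a node with number $0$ to a node with number $h$. The $g(t-1)$ inner nodes and the $gt$ links receive the distinct numbers $h+sKh$, $s=1,\dots,K$. A node with number $v$ carries the center $(v,v,v)$. A link with number $u$, leading from node $v$ to node $v'$, carries the centers
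$$
y^1=(u,v,v),\quad y^2=(u,v',u),\quad y^3=(v,u,u),\quad y^4=(v',u,v').
$$
Let $Z$ be the set of node centers and $Y$ the set of link centers, so that each chain is one copy of the series power. Let $\pi$ be the profile for $x=(0,h,h)$ and $\alpha=e_1$. Its size is $4gt+g(t-1)+2$.

*Upper estimates.* The unit ball of $\mathcal H_k$ consists of the functions $f=(f_1-f_3,f_2-f_3)^T$ with $f_i\in\mathcal H_{k_i}$ and $\sum\|f_i\|^2\le1$. Such a function vanishes at $y$ exactly when $f_1(y)=f_2(y)=f_3(y)$. The reproducing property gives
$$
|f_i(y)-f_i(z)|^2\le2\|f_i\|^2\big(|y_i-z_i|+\|y-z\|^2\big). \tag{8}
$$
Comparing $x$ with the center $(0,0,0)$ yields $\pi(\emptyset)\le2h+O(h^2)$.

In every link, $y^1$ and $y^3$ share a coordinate with the first node, and $y^2$ and $y^4$ share one with the second. Each of the pairs $12$, $23$, $34$ also shares a coordinate. So if $f$ vanishes on $Z\cup B$ with $B\in\mathcal B'$, there is a sequence of zeros of $f$ from $(0,0,0)$ to $(h,h,h)$ in which consecutive points share a coordinate.

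By (8), the common value of the $f_i$ changes by $O(h)$ along this sequence. The point $x$ shares its first coordinate with $(0,0,0)$ and its third with $(h,h,h)$. Hence $f_1(x)-f_3(x)=O(h)$, that is, $\pi=O(h^2)$ on $\mathcal B'$.

*Lower estimate.* A set $A\in\mathcal A'$ has one incomplete link in each chain. We define $\varphi_1,\varphi_2,\varphi_3$ to be $0$ at all numbers before this link and $1$ at all numbers after it. At the number of the incomplete link, we let $(\varphi_1,\varphi_2,\varphi_3)$ be $(0,0,0)$, $(0,1,0)$ or $(1,1,1)$, according to whether $A$ contains the pair $13$, $14$ or $24$.

Interpolate linearly to obtain continuous functions supported in $[0,h+(K+1)Kh]$. Then $\varphi_1(y_1)=\varphi_2(y_2)=\varphi_3(y_3)$ for all $y\in Z\cup A$. The squared norm of $\varphi_i$ for the kernel $e^{-|s-s'|}$ on $\mathbb R$ is
$$
\frac12\int(\varphi_i^2+\varphi_i'^2)\le\frac12\Big(1+\frac1h+\frac{K+1}{Kh}\Big)\le\frac2h.
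$$
The function $e^{-\|y\|^2}$ has norm one for the Gaussian kernel, and norms are submultiplicative under products of kernels [6]. Thus $f_i(y)=\varphi_i(y_i)e^{-\|y\|^2}$ defines a function $f$ with $\|f\|^2\le6/h$. It vanishes on $Z\cup A$ and satisfies $|\alpha^Tf(x)|=e^{-2h^2}$. Hence $\pi\ge e^{-4h^2}h/6$ on $\mathcal A'$.

*Conclusion.* Take $t=1$, insert these estimates into Lemma 3.5 for the $g$-th parallel power, divide by $h$ and let $h\to0$. This gives the first bound. For general $g$ and $t$ we have $\max_{\mathcal B'}\pi/\min_{\mathcal A'}\pi=O(h)$, so Lemma 3.6 with $g=r+1$ gives the second. ∎

**Remark 5.2.** The point $x$ shares its last two coordinates with $(h,h,h)$. By (8), the second component of $f(x)$ is therefore $O(h)$ for every $f$ in the unit ball that vanishes on $Z$. Hence $\|k_{Z\cup X}(x,x)\|_2=\pi(X)+O(h^2)$. Both lower bounds thus also apply to this spectral norm, which governs the Euclidean error estimate in [1].

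## 6 Conclusion

A scalar description of the power-function, with constants independent of the centers, exists for all choices of the $k_i$ exactly when the $Q_i$ have an adapted basis. In that case the kernel is equivalent to an uncoupled one, and the description follows from (1). Otherwise, for suitable $k_i$, sums of scalar power-functions lose an exponential factor. Monotone homogeneous formulas then need, up to a logarithm, as many scalar kernels as there are centers.

Our lower bounds are pointwise and use clustered centers. They make no claim about quasi-uniform centers or about particular smooth kernels such as anisotropic Gaussians. These cases remain open, as do the exact base of the distortion for fixed $m$ and the need for the logarithm in the bound on $R_b$.

## Appendix

*Proof of Theorem 4.1.* For an even function $\phi$, put
$$\Delta\phi(x,y)=\phi(x-y)-\phi(x)-\phi(y)+\phi(0).$$
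List the $p$-tuples of rational positive definite matrices of a common size in a sequence $(\kappa_1^t,\dots,\kappa_p^t)_{t\ge1}$, in which each tuple occurs infinitely often. Let $n_t$ be the size of the $t$-th tuple.

We construct functions $\phi_i(x)=e^{-x^2}+\sum_t\phi_i^t(x)$, numbers $\tau_t\downarrow0$ with $\tau_0=1$, and for each $t$ distinct points $x_{t,1},\dots,x_{t,n_t}\in(0,1)$, such that
$$
\big|\tau_t^{-1}\Delta\phi_i(x_{t,a},x_{t,a'})-\kappa_i^t(a,a')\big|\le6\cdot2^{-t}\qquad\text{for all }i,a,a'. \tag{9}
$$

At step $t$, write $\kappa_i^t=\sum_{\nu=1}^{n_t}g_{i\nu}\otimes g_{i\nu}$. Since $\theta^{-2}\Delta\cos(\theta u,\theta v)\to uv$ as $\theta\to0$, we can fix $\theta\in(0,1]$ with
$$
\Big|\theta^{-2}\sum_\nu\Delta\cos\big(\theta g_{i\nu}(a),\theta g_{i\nu}(a')\big)-\kappa_i^t(a,a')\Big|<2^{-t}\qquad\text{for all }i,a,a'. \tag{10}
$$
Put $\tau_t=2^{-t}\theta^2\tau_{t-1}/n_t$. Choose the points $x_{t,a}$ linearly independent over $\mathbb Q$, and so close to $0$ that the Gaussian and the terms $\phi_i^s$ with $s<t$ together contribute at most $2^{-t}$ to (9).

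By Kronecker's theorem, the vectors $(\omega x_{t,a})_a$ with $\omega\in\mathbb R$ are dense modulo $2\pi$. We can therefore choose frequencies $\omega_{i\nu}$ such that (10) remains true with $\omega_{i\nu}x_{t,a}$ in place of $\theta g_{i\nu}(a)$. Define
$$
\phi_i^t(x)=\tau_t\theta^{-2}\sum_\nu\cos(\omega_{i\nu}x).
$$
Then $\|\phi_i^t\|_\infty\le2^{-t}\tau_{t-1}$. The terms with $s>t$ thus contribute at most $4\cdot2^{-t}$, which proves (9).

The series converges uniformly, its terms are p.d., and the Gaussian is s.p.d. Hence $k_i^*(x,y)=\phi_i(x-y)$ is continuous and s.p.d.

Now let $\Phi=\sum\phi_iQ_i$, so that $\Phi(0)\succ0$. Expanding the product shows
$$
k^*_{\{0\}}(x,y)=\Delta\Phi(x,y)-\tfrac14\,\Delta\Phi(x,x)\,\Phi(0)^{-1}\Delta\Phi(y,y).
$$
Let $t\to\infty$ through the occurrences of a fixed tuple $(\kappa_i)$. By (9), the last term is $O(\tau_t^2)$ on the points $x_{t,a}$. The Gramian of $\tau_t^{-1}k^*_{\{0\}}$ on these points therefore converges to that of $\kappa=\sum\kappa_iQ_i$.

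This limit is positive definite, so the profiles converge by (2). A profile of $k^*_{\{0\}}$ on these points is a profile of $k^*$ with $0$ added to $Z$. This proves the claim for rational positive definite tuples.

Since $\Pi(k^*,n+1)$ is closed, the claim extends by continuity to all positive definite tuples. For positive semi-definite tuples, use $\kappa_i+\delta I$ and let $\delta\downarrow0$, as noted after (4). ∎
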